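# The Cost of an Off-Center Start in Weighted Path Following for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's homotopy algorithm for linear complementarity problems with positive semi-definite matrices may be started at any interior point. Its rate depends on the initial complementarity products $w_1\le\dots\le w_m$. We determine the best possible dependence, for every $w$ and up to a logarithmic factor, among feasible methods that never let a product exceed twice its initial value. Put
$$\Lambda=\min_{0\le k<m}2^k\sqrt{\|w\|_1/w_{k+1}}.$$
The worst-case number of line segments that such methods need to halve the initial gap lies between $\Omega(\Lambda/\log 2\Lambda)$ and $6\Lambda$. Thus one tiny product is harmless, while one huge product can force $\Omega(2^m)$ steps. We also give an algorithm, in real arithmetic, whose iterates stay in Tseng's neighborhood of the weighted path and which halves the gap with $\Lambda\cdot\mathrm{polylog}(2\|w\|_1/w_1)$ linear solves. For linear programs we prove a weaker lower bound, of order $\Lambda^{1/3}$.

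**Key Words:** linear complementarity, weighted path, lower bound, starting point.

## 1. Introduction

Given $Q\in\Re^{m\times m}$, $c\in\Re^m$, $A\in\Re^{n\times m}$ and $b\in\Re^n$, put
$$M=\{(x,s)\mid Ax=b,\ \ s=Qx+c-A^Tu\text{ for some }u\in\Re^n\}.$$
The linear complementarity problem (LCP) asks for a nonnegative $(x,s)\in M$ whose *gap* $\langle x,s\rangle$ is zero. We allow $n=0$. Products, quotients and elementary functions of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The following is assumed throughout.

**Assumption A:**

(a) $\langle x,Qx\rangle\ge0$ for all $x$. [Symmetry is not required.]

(b) A starting point $(x^0,s^0)\in M$ with $x^0>0$, $s^0>0$ is given.

(c) The rows of $A$ are linearly independent.

Let $w=x^0s^0$, numbered so that $w_1\le\dots\le w_m$, and let $\sigma=\sum_jw_j$ and $\nu=\sigma/w_1$. The *weighted path* consists of the positive points of $M$ with $xs=tw$, $0<t\le1$.

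Tseng [16] follows this path by primal Newton steps and halves $t$ in $O(\mu(w))$ steps, where $\mu(w)=\|w\|/w_1$. He obtains a polynomial bound when $\mu(w)$ is polynomially bounded, and he proposes line searches on $t$ to speed the method up. We ask which function of $w$ can replace $\mu(w)$ when directions and stepsizes are chosen as well as possible.

For $K\ge1$ let
$$R_K=\{(x,s)\in M\mid x\ge0,\ s\ge0,\ xs\le Kw\}.$$
Call a continuous curve *$K$-admissible* if it lies in $R_K$, begins at $(x^0,s^0)$, and ends with gap at most $\sigma/2$. Let $N_K(w)$ be the least number of segments in a $K$-admissible polygon, maximized over all problems and starting points that satisfy Assumption A and have $x^0s^0=w$. No lower bound is imposed on the products, so $R_K$ is much larger than the usual neighborhoods of the weighted path. Tseng's algorithm, with any of his line searches on $t$, moves inside $R_2$ (see §2).

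The standard bound for following the weighted path is $O(\sqrt\nu)$ steps per halving, where $\sqrt\nu\le\mu(w)$. It holds because the weighted logarithmic barrier has parameter $\nu$ in the sense of Nesterov and Nemirovskii [15]; see also Jansen, Roos, Terlaky and Vial [10]. In the other direction, Deza, Nematollahi and Terlaky [7] bend the central path of a Klee–Minty cube by repeating constraints, which amounts to a special choice of weights. In this way Mut and Terlaky [14] force a predictor-corrector method to take $m^{1/2-\epsilon}$ steps. Allamigeon et al. [2] obtain exponentially many segments, over a doubly exponential range of gaps. Segment counts are studied as a complexity measure in [3], which gives a bound $2^m\mathrm{poly}(m)$ for linear programs. These works do not determine the complexity for a prescribed $w$.

We show that the relevant quantity is
$$\Lambda=\Lambda(w)=\min_{0\le k<m}2^k\sqrt{\sigma/w_{k+1}},$$
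in the sense that, for every $w>0$ and every $K\ge2$,
$$\frac{\Lambda}{10\sqrt K\,(3+\log_2\Lambda)}\ \le\ N_K(w)\ \le\ 6\Lambda. \tag{1.1}$$
The term $k=0$ of the minimum is $\sqrt\nu$. The other terms say that each of the smallest products may be ignored at the price of a factor 2. The logarithm in (1.1) can be dropped when $w$ takes a bounded number of distinct values. For example:

| $w$ | standard bound $\sqrt\nu$ | $N_2(w)$ |
|---|---|---|
| $(1,\dots,1)$ | $\sqrt m$ | $\Theta(\sqrt m)$ |
| $(4^{-m},1,\dots,1)$ | $\Theta(2^m\sqrt m)$ | $\Theta(\sqrt m)$ |
| $(1,\dots,1,4^m)$ | $\Theta(2^m)$ | $\Theta(2^m)$ |

[The restriction to $R_K$ is essential. Methods that may raise the small products can recenter, and they depend only logarithmically on $\nu$; see [8], [10]. Also, our lower bounds concern the first halving of the gap. This limits any guaranteed linear rate, but we do not claim that every later halving is as expensive.]

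Section 2 collects the basic estimates. The two halves of (1.1) are proved in §3 and §4. In §5 we give an algorithm that tracks the weighted path itself, and in §6 we bound its work per halving by $\Lambda$ times a power of $\log2\nu$. Linear programs are treated in §7.

## 2. Technical Preliminaries

Call an $m$-dimensional affine subset of $\Re^m\times\Re^m$ a *monotone flat* if any two of its points satisfy
$$\langle x-x',s-s'\rangle\ge0. \tag{2.1}$$
By Assumption A, $M$ is a monotone flat. The property is preserved by multiplication by a positive scalar, and by $(x,s)\mapsto(Dx,D^{-1}s)$ for any nonsingular diagonal $D$.

Write a positive pair as $x=v\exp(y)$, $s=v\exp(-y)$, where $v=\sqrt{xs}$. For any two positive pairs,
$$(x_j-x_j')(s_j-s_j')=v_j^2+v_j'^2-2v_jv_j'\cosh(y_j-y_j').$$
Since $2\cosh r\ge2+r^2$, summation gives
$$\sum_jv_jv_j'(y_j-y_j')^2\le\|v-v'\|^2-\langle x-x',s-s'\rangle. \tag{2.2}$$
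By (2.1) and (2.2), the map $(x,s)\mapsto xs$ from the positive part of a monotone flat to $(0,\infty)^m$ is injective and proper.

Its derivative is nonsingular at every point of the flat with $xs>0$, whatever the signs of the $x_j$. Indeed, a tangent vector with $s\,\Delta x+x\,\Delta s=0$ satisfies
$$0\le\langle\Delta x,\Delta s\rangle=-\sum_j(s_j/x_j)(\Delta x_j)^2, \tag{2.3}$$
and so vanishes. The image of the positive part is therefore open and closed in $(0,\infty)^m$.

Along the curve $xs=\exp(2\tau)w$, letting the two points in (2.2) approach each other gives $\sum_jw_j(dy_j/d\tau)^2\le\sigma$. This establishes the following known facts (cf. [12]).

**Lemma 1** *If a monotone flat has a positive point, then $(x,s)\mapsto xs$ is an analytic diffeomorphism from its positive part onto $(0,\infty)^m$. For any $w>0$ with sum $\sigma$, the positive curve $xs=\exp(2\tau)w$ satisfies $|dy_j/d\tau|\le\sqrt{\sigma/w_j}$.*

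From now on $(x(\tau),s(\tau))$ denotes the weighted path in $M$, with $t=\exp(2\tau)$.

The lower bound will involve a smoothed form of $\Lambda$, namely
$$\lambda=\Big(\sum_{j=1}^m2^{-j}\sqrt{w_j/\sigma}\Big)^{-1}.$$
The largest term in this sum equals $1/(2\Lambda)$. The terms with $j>\lceil\log_2\Lambda\rceil$ add up to at most $1/\Lambda$. So do the terms in any block of equal weights. We thus have:

**Lemma 2** *$2\Lambda/(3+\log_2\Lambda)\le\lambda\le2\Lambda$. If $w$ takes $r$ distinct values, then also $\lambda\ge\Lambda/r$.*

Lastly, on the segment from $(x,s)$ to $(x',s')$ the product vector is a convex combination of $xs$, $xs'$, $x's$ and $x's'$. A step of Tseng's algorithm with weights $\bar w\le w$ has $x'=x(e+d)$ and $s'=\bar w(e-d)/x$, where $\|d\|<1$ [16, §2]. Hence $xs\le w$ implies $x's'\le w$, $xs'\le2w$ and $x's\le2w$. The polygon through his iterates therefore lies in $R_2$.

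## 3. The Folding Example

Fix $w>0$ and $K\ge1$. After scaling we may assume $\sigma=1$. The variables with large weights will produce a quantity that must sweep a fixed interval when the gap is halved. Each remaining variable will fold that interval in two. [Repeated folding is familiar from Ben-Tal and Nemirovski [4], and the triangular block below is Murty's matrix [13]. Here the folds are positioned to fit a given $w$.]

Let $k$ be the largest integer with $2^k\le\lambda/(10\sqrt K)$. We may suppose $k\ge1$, since otherwise the bound to be proved is less than 1 and $Q=I$, $c=0$ will do. We have
$$\sum_{j\le\min\{k,m\}}\sqrt{w_j}\le2^k/\lambda\le1/10 .$$
Hence $k<m$, and $\sigma':=\sum_{j>k}w_j\ge0.99$.

Put $\epsilon_j=2\sqrt{Kw_j}$ and $h_k=1/4$, and let $h_{j-1}=(h_j-\epsilon_j)/2$ for $j=k,\dots,1$. All the $h_j$ are positive, because
$$2^{k-j}h_j=\frac14-\sum_{i=j+1}^k2^{k-i}\epsilon_i\ge\frac14-\frac{2^{k+1}\sqrt K}{\lambda}\ge\frac1{20}.$$
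Define $I_j=[\epsilon_j,h_j]$ for $1\le j\le k$, and $I_{k+1}=[1.45,\,1.95]$. Each $I_j$ has half-length $h_{j-1}$. Let $\zeta_j$ be its midpoint.

Let $g$ be the unit vector with $g_j=0$ for $j\le k$ and $g_j=\sqrt{w_j/\sigma'}$ for $j>k$. Take $n=0$ and define $s=Qx+c$ by
$$s_j=x_j\quad(j>k),\qquad s_j=x_j+2\sum_{i=j+1}^kx_i+2\langle g,x\rangle-\sum_{i=j+1}^{k+1}\zeta_i\quad(j\le k). \tag{3.1}$$
This $Q$ is positive semi-definite, since
$$\langle x,Qx\rangle=\Big(\sum_{j\le k}x_j+\langle g,x\rangle\Big)^2+\sum_{j>k}x_j^2-\langle g,x\rangle^2\ge0 .$$

Set $p_j=x_j+s_j$ for $j\le k$, and $p_{k+1}=2\langle g,x\rangle$. The equations (3.1) with $j\le k$ are equivalent to $s_j-x_j=p_{j+1}-\zeta_{j+1}$. Consequently
$$p_j^2=(p_{j+1}-\zeta_{j+1})^2+4x_js_j,\qquad j\le k. \tag{3.2}$$

For the starting point take $x_j^0=s_j^0=\sqrt{w_j}$ when $j>k$. Then, for $j=k,\dots,1$, let $(x_j^0,s_j^0)$ be the positive pair with product $w_j$ and with $s^0_j-x^0_j=p_{j+1}-\zeta_{j+1}$. Assumption A holds, and $x^0s^0=w$.

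Now consider any $K$-admissible curve. By a *passage of $p_j$* we mean a parameter interval with $p_j\le\min I_j$ at one end and $p_j\ge\max I_j$ at the other. At the start, $p_{k+1}=2\sqrt{\sigma'}>1.95$. At the end, $\sum_{j>k}x_j^2\le1/2$, so $p_{k+1}\le\sqrt2<1.45$. The whole curve is therefore a passage of $p_{k+1}$.

At both ends of a passage of $p_{j+1}$ we have $|p_{j+1}-\zeta_{j+1}|\ge h_j$, and so $p_j\ge h_j$ by (3.2). At some intermediate point $p_{j+1}=\zeta_{j+1}$, and there (3.2) gives $p_j\le\epsilon_j$. Each passage of $p_{j+1}$ thus splits into two passages of $p_j$. By induction, $p_1$ has $2^k$ passages with disjoint interiors, and it takes every value in the interior of $I_1$ at least $2^k$ times.

Suppose that the curve consists of $N$ polynomial arcs of degree at most $D$. Choose a value in the interior of $I_1$ that $p_1$ does not take identically on any arc. It is taken at most $ND$ times, so $ND\ge2^k>\lambda/(20\sqrt K)$. We arrive at:

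**Theorem 1** *For every $w>0$ and $K\ge1$ there are a problem and a starting point, satisfying Assumption A with $n=0$ and $x^0s^0=w$, for which the following holds. Every $K$-admissible curve made of polynomial arcs of degree at most $D$ has at least $\lambda/(20D\sqrt K)$ arcs. In particular, $N_K(w)\ge\lambda/(20\sqrt K)$.*

Together with Lemma 2, this gives the left side of (1.1).

## 4. Tightness of the Example

Now let the problem be arbitrary. Let $k$ attain the minimum that defines $\Lambda$, and put
$$a=\sqrt{w_{k+1}/\sigma}\in(0,1],\qquad\text{so that}\qquad\Lambda=2^k/a. \tag{4.1}$$
We will drive the $k$ smallest products to zero one at a time, and then reduce the others together.

Fix $\epsilon\in(0,1)$. By Lemma 1 we may define a curve in $M$ by prescribing $v=\sqrt{xs}$, as follows.

- In phase $j$, for $j=1,\dots,k$, decrease $v_j$ linearly from $\sqrt{w_j}$ to $\epsilon\sqrt{w_j}$ and keep the other components fixed. Cut this phase into three equal parts.
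- In phase $k+1$, multiply $v$ by $\exp(\tau)$, with $\tau$ going from $0$ to $-1/2$. Cut this phase into $\lceil3/(2a)\rceil\le3/a$ equal parts.

The final gap is less than $\sigma/2$. Consider one part of phase $j$, with initial point $(\bar x,\bar s)$. We claim that along it
$$x_i\le\sqrt2\,\bar x_i,\qquad s_i\le\sqrt2\,\bar s_i\qquad\text{for all }i\ge j. \tag{4.2}$$
No $v_i$ increases and $\exp(1/3)<\sqrt2$, so (4.2) holds for any $i$ with $|y_i-\bar y_i|\le1/3$. In phase $k+1$ this covers all $i>k$, by Lemma 1. In a phase $j\le k$ it covers all $i>j$, because (2.2) gives $w_i(y_i-\bar y_i)^2\le w_j/9$.

There remains the index $i=j\le k$. For $i\ne j$ the product $x_is_i$ is constant, so $(x_i-\bar x_i)(s_i-\bar s_i)\le0$. Then (2.1) gives $(x_j-\bar x_j)(s_j-\bar s_j)\ge0$. Since $x_js_j\le\bar x_j\bar s_j$, we get $x_j\le\bar x_j$ and $s_j\le\bar s_j$. This proves (4.2).

The curves are bounded uniformly in $\epsilon$, since (2.1) gives $\langle x,s^0\rangle+\langle x^0,s\rangle\le2\sigma$. Let $\epsilon\to0$ along a sequence for which every part converges in the Hausdorff metric and its endpoints converge. The limit of a part of phase $j$ is a compact connected set $Z$ of nonnegative points of $M$. On $Z$ we have $x_is_i=0$ for $i<j$. Also (4.2) holds there, with the limiting initial point, which satisfies $\bar x\bar s\le w$.

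For each $i<j$ select one of the equations $x_i=0$, $s_i=0$. The nonnegative points of $M$ that satisfy the selected equations and (4.2) form a polyhedron contained in $R_2$. These $2^{j-1}$ closed polyhedra cover $Z$. Since $Z$ is connected, its two endpoints are linked by a chain of distinct polyhedra in which consecutive members intersect. One segment inside each member then joins the endpoints.

Concatenating over all parts gives a 2-admissible polygon with at most
$$3\sum_{j=1}^k2^{j-1}+\frac3a\,2^k\le6\Lambda$$
segments. This proves the right side of (1.1):

**Theorem 2** *Under Assumption A there is always a 2-admissible polygon with at most $6\Lambda$ segments.*

## 5. The Clipped Homotopy Algorithm

The polygon of §4 runs along the boundary, and its construction is not an algorithm. We now give an interior method that stays close to the weighted path and makes no use of $k$ or $\Lambda$. It reuses the matrix of Tseng's Newton step. [Replacing a barrier by a quadratic outside a small box is a known device; see, e.g., [11]. The clipping below is a variant of it.]

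Let $\beta=1/100$ and $\|d\|_w=\|\sqrt w\,d\|$. Say that $(x,s)\in M$ is *centered at $\tau$* if
$$x>0,\qquad\Big\|\frac{xs}{tw}-e\Big\|_w\le\beta\sqrt{w_1},\qquad\text{where }t=\exp(2\tau). \tag{5.1}$$
This implies the condition $\rho_{tw}\le\beta$ on Tseng's Lyapunov function. It also gives $|x_js_j/(tw_j)-1|\le\beta$, hence $s>0$, and $\|\sqrt{xs}-\sqrt{tw}\|\le\beta\sqrt{tw_1}$. By (2.2), $\|y-y(\tau)\|_\infty\le\beta(1-\beta)^{-1/4}$, and therefore
$$\|\log x-\log x(\tau)\|_\infty\le2\beta. \tag{5.2}$$

Let $(\bar x,\bar s)$ be centered at $\bar\tau$, and put $\bar t=\exp(2\bar\tau)$. For a trial stepsize $h\in(0,1/3]$, put $\theta=\exp(-2h)\in(1/2,1)$ and
$$\phi(d)=\frac{\theta e}{e+\hat d}-e+\hat d,$$
where $\hat d$ is the projection of $d$ onto $[-1/4,1/4]^m$. Each component of $\phi$ is a function of one variable with Lipschitz constant at most $7/9$.

Starting from $d^0=0$, determine $d^{i+1}$ by requiring that the pair
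$$x=\bar x(e+d^{i+1}),\qquad s=\frac{\bar tw}{\bar x}\big(e-d^{i+1}+\phi(d^i)\big) \tag{5.3}$$
belong to $M$. This is a linear system in $(x-\bar x,u)$ with the nonsingular matrix
$$\begin{bmatrix}Q+\mathrm{diag}(\bar tw/\bar x^2)&-A^T\\A&0\end{bmatrix}, \tag{5.4}$$
which depends on neither $i$ nor $h$. Stop after $\ell=\lceil4\log(200\sqrt\nu)\rceil$ iterations. The trial is *accepted* if $\|d^\ell\|_\infty\le1/4$ and the last pair (5.3) is centered at $\bar\tau-h$.

If $d,d'$ are the solutions of (5.3) for two values $\phi,\phi'$, then (2.1) gives $\|d-d'\|_w\le\|\phi-\phi'\|_w$. So the iteration is a contraction in $\|\cdot\|_w$ with factor $7/9$.

Suppose that $\|\log x(\bar\tau-h)-\log x(\bar\tau)\|_\infty\le1/10$. By (5.2), the vector $d^*=x(\bar\tau-h)/\bar x-e$ satisfies $\|d^*\|_\infty\le1/7$. It is therefore not clipped, and it is the fixed point of the iteration. With $\kappa=(7/9)^\ell\sqrt\nu/7\le1/1400$, we obtain
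$$\|d^\ell-d^*\|_w\le\kappa\sqrt{w_1},\qquad\|\phi(d^{\ell-1})-\phi(d^*)\|_w\le\kappa\sqrt{w_1}.$$
In particular $\|d^\ell\|_\infty\le1/4$. The last pair satisfies
$$\frac{xs}{\bar tw}-\theta e=\theta\,\frac{d^\ell-d^*}{e+d^*}+(e+d^\ell)\big(d^*-d^\ell+\phi(d^{\ell-1})-\phi(d^*)\big).$$
The $w$-norm of the right side is at most $4\kappa\sqrt{w_1}\le\theta\beta\sqrt{w_1}$, which gives (5.1) at $\bar\tau-h$. We have shown:

**Lemma 3** *A trial $h\in(0,1/3]$ from a point centered at $\bar\tau$ is accepted whenever $\|\log x(\bar\tau-h)-\log x(\bar\tau)\|_\infty\le1/10$.*

Let $J=\lceil14\sqrt\nu\rceil$, and call $h=i/(3J)$ *trial $i$*, for $1\le i\le J$. By Lemma 1, $\log x(\tau)$ has Lipschitz constant at most $2\sqrt\nu$ in the maximum norm. It therefore changes by at most $1/20$ between neighboring trials, and trial 1 is always accepted.

**Clipped Homotopy Algorithm** (with tolerance $\delta\in(0,1/2]$)

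*Step 0:* Start at $(x^0,s^0)$ with $\tau=0$.

*General step:* Factor (5.4). If trial $J$ is accepted, take it. Otherwise find by bisection an $i$ such that trial $i$ is accepted and trial $i+1$ is not, and take trial $i$. Move to the pair produced and decrease $\tau$ by the stepsize. Stop if $\exp(2\tau)\le\delta$.

[Bisection keeps an accepted lower index and a rejected upper index, so acceptance need not be monotone in $i$.] Since $\|d^\ell\|_\infty\le1/4$, the argument at the end of §2 shows that the polygon through the iterates lies in $R_2$.

If trial $i+1$ is rejected, then by Lemma 3 it corresponds to a change of more than $1/10$ in $\log x(\tau)$. Hence every step satisfies
$$h=1/3\qquad\text{or}\qquad\|\log x(\bar\tau-h)-\log x(\bar\tau)\|_\infty>1/20. \tag{5.5}$$

## 6. Convergence Analysis

In view of (5.5), we must bound how often $\log x(\tau)$ can move by $1/20$ within a $\tau$-interval of length $1/2$. Let $k$ and $a$ be as in (4.1). Lemma 1 controls the components $j>k$. For the others, we show that a slightly perturbed path has at most $2^k$ branches over a complex rectangle of half-height $a$. [The branches belonging to all $2^m$ sign patterns underlie the curvature bounds for linear programs in [5], [6]. Here we need a local count that involves only $k$ of the signs.]

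The quantities $\Lambda$, $\nu$ and $a$ are invariant under the scalings of §2. So we may assume that the interval is $[-1/2,0]$, that $w_1=1$ and $\sigma=\nu$, and that $x(0)=s(0)=\sqrt w$.

**A perturbed path.** In the coordinates $p=x+s-2\sqrt w$ and $q=x-s$, the flat $M$ is an $m$-dimensional subspace on which $\|q\|\le\|p\|$. It is thus given by $q=Cp$, with $\|C\|\le1$. Let $\epsilon=10^{-6}\nu^{-2}$, and let $\tilde M$ be the monotone flat
$$x-s=(1-\epsilon)C(x+s-2\sqrt w). \tag{6.1}$$
It contains $(\sqrt w,\sqrt w)$, so it has its own weighted path $(\tilde x(\tau),\tilde s(\tau))$.

For $\tau\le0$, (2.1) gives $\|x+s\|_1\le\langle\sqrt w,x+s\rangle\le2\nu$ on both paths. Hence $\|p\|,\|\tilde p\|\le4\nu$, and
$$-4\langle x-\tilde x,s-\tilde s\rangle=\|C(p-\tilde p)+\epsilon C\tilde p\|^2-\|p-\tilde p\|^2\le80\epsilon\nu^2 .$$
The two paths have the same products, and these are at least $1/3$ on $[-1/2,0]$. By (2.2),
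$$\|\log x(\tau)-\log\tilde x(\tau)\|_\infty\le\sqrt{60\epsilon\nu^2}<1/100,\qquad\tau\in[-1/2,0]. \tag{6.2}$$

**Complex roots.** Let $T=\{\tau\in\mathbb C: |\mathrm{Re}\,\tau|<2,\ |\mathrm{Im}\,\tau|<a\}$. Call $z\in(\mathbb C\setminus\{0\})^m$ a *root at $\tau\in T$* if
$$x=\exp(\tau)\sqrt w\,z,\qquad s=\exp(\tau)\sqrt w/z$$
satisfy (6.1). For a root we have $(x+s)^2=(x-s)^2+4\exp(2\tau)w$, so
$$\|x+s\|\le\|x-s\|+15\sqrt\nu\le(1-\epsilon)\|x+s\|+17\sqrt\nu .$$
It follows that $\|x\|,\|s\|\le18\sqrt\nu/\epsilon$. Every root therefore satisfies
$$\big|\log|z_j|\big|\le B:=\log(140\sqrt\nu/\epsilon)=O(\log2\nu),\qquad j=1,\dots,m. \tag{6.3}$$

Taking imaginary parts in (6.1) gives $\langle\mathrm{Im}\,x,\mathrm{Im}\,s\rangle\ge0$. Write $\eta=\mathrm{Im}\,\tau$ and $\psi_j=\arg z_j$. Since $\sin(\eta+\psi_j)\sin(\eta-\psi_j)=\sin^2\eta-\sin^2\psi_j$, we get
$$\sum_jw_j\sin^2\psi_j\le\nu\sin^2\eta<\nu a^2=w_{k+1}. \tag{6.4}$$
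Hence no root has $\mathrm{Re}\,z_j=0$ for an index $j>k$. Let
$$G=\{z\in(\mathbb C\setminus\{0\})^m\mid\mathrm{Re}\,z_j>0\text{ for all }j>k\}.$$
By (6.3) and (6.4), the roots in $G$ over any compact subset of $T$ form a compact set.

We use the following standard consequence of the multidimensional logarithmic residue formula ([1]; see also [9, Ch. 5]).

> Let $T\subset\mathbb C$ be a domain, $G\subset\mathbb C^m$ be open, and $F:T\times G\to\mathbb C^m$ be holomorphic. Suppose that the zeros of $F$ over each compact subset of $T$ form a compact set. Then the number of zeros of $F(\tau,\cdot)$, counted with multiplicity, is finite and independent of $\tau$. A zero with nonsingular Jacobian has multiplicity one. For every holomorphic $f$ on $G$, the sum of $f$ over these zeros is holomorphic in $\tau$. By Newton's identities, so is the product.

For real $\tau$, (6.4) shows that every root is real, and (2.3) shows that its Jacobian is nonsingular. Two real roots with the same signs coincide, by Lemma 1 applied after a diagonal change of signs. In $G$ only the first $k$ signs are free. So for every $\tau\in T$ there are at most $2^k$ roots in $G$, counted with multiplicity. For real $\tau$, one of them is $\exp(\tilde y(\tau))$.

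**Counting level crossings.** Fix $j\le k$. For a level $r\in[-B,B]$ define the holomorphic function
$$f_r(\tau)=\prod_{z\in G\text{ a root at }\tau}\big(1-\exp(-r)z_j\big).$$
It vanishes at every real $\tau$ with $\tilde y_j(\tau)=r$, and $\log|f_r|\le3B\,2^k$ on $T$ by (6.3).

Let $\tau^*\in[-1/2,0]$, and let $n(r)$ be the number of real solutions of $\tilde y_j(\tau)=r$ with $|\tau-\tau^*|\le a/3$. For all but finitely many $r$ we have $f_r(\tau^*)\ne0$. Jensen's formula on the disc of radius $2a/3$ about $\tau^*$ then gives
$$n(r)\log2\le3B\,2^k-\log|f_r(\tau^*)|. \tag{6.5}$$

All roots at $\tau^*$ are real. A root with $z_j<0$ contributes a negative amount to $-\log|f_r(\tau^*)|$. A root with $z_j>0$ contributes at most $-\log\big(1-\exp(-|r-\log z_j|)\big)$, whose integral over all real $r$ is $\pi^2/3<4$.

The total variation of $\tilde y_j$ on $[\tau^*-a/3,\tau^*+a/3]$ equals $\int_{-B}^Bn(r)\,dr$. By (6.5) it is at most
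$$2^k(6B^2+4)/\log2\le15\cdot2^kB^2 .$$
At most $2/a$ such intervals cover $[-1/2,0]$. So the variation of $\tilde y_j$ there is at most $30\Lambda B^2$.

For $j>k$, Lemma 1 gives $|d\tilde y_j/d\tau|\le1/a\le\Lambda$. Since $\log\tilde x_j=\tau+\tilde y_j+\text{const}$, the length of the curve $\log\tilde x$ over $[-1/2,0]$ in the maximum norm is at most $\Lambda+30k\Lambda B^2$. By (6.2), a move of $1/20$ in $\log x$ uses at least $3/100$ of this length. As $k\le\log_2\Lambda$, we conclude:

**Lemma 4** *A $\tau$-interval of length $1/2$ contains $O(\Lambda\log(2\Lambda)\log^2(2\nu))$ non-overlapping subintervals at whose ends the values of $\log x(\tau)$ differ by $1/20$ or more in the maximum norm.*

The range $[\frac12\log\delta,0]$ is covered by $\lceil\log(1/\delta)\rceil$ intervals of length $1/2$. Each contains at most one step with $h=1/3$, and at most one step leaves it. Combining (5.5) with Lemma 4 yields:

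**Theorem 3** *Under Assumption A, and in real arithmetic, the clipped homotopy algorithm finds a positive $(x,s)\in M$ with $xs\le1.01\,\delta w$ in*
$$O\big(\Lambda\,\log(2\Lambda)\,\log^2(2\nu)\,\log(1/\delta)\big)$$
*steps, for any $\delta\in(0,1/2]$. Each step uses one factorization of (5.4) and $O(\log^2 2\nu)$ solves with it. All iterates satisfy (5.1), and the polygon through them lies in $R_2$.*

## 7. Conclusion and Extensions

For feasible methods that keep the products within a fixed factor $K\ge2$ of their initial values, Tseng's measure $\mu(w)$ can be replaced by $\Lambda(w)$, and by nothing smaller, up to the logarithmic factors stated above.

The matrix in §3 is not symmetric, so one may ask what happens for linear programs ($Q=0$). Spending two variables on each fold gives a weaker bound, as we now show. [The expansion of a parabola in tent functions used below is classical; see, e.g., [17].]

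Scale so that $\sigma=1/2$. Let $k$ be the largest integer with $8^k\le\Lambda/\sqrt K$, and put $\gamma=2^{-k}$. We will show that $2^k/20-2$ segments are needed, so we may assume $k\ge5$. Since $w_j\le4^{j-1}\sigma/\Lambda^2$, we have
$$K\sum_{j\le\min\{2k,m\}}w_j\le\gamma^2/6, \tag{7.1}$$
and in particular $2k<m$. Let $\{x\mid Ax=b\}$ be the affine set parameterized by $\xi=(\xi_0,\dots,\xi_k)$ through
$$x_{2i-1}=\xi_{i-1}-\xi_i,\quad x_{2i}=2^{1-i}-\xi_{i-1}-\xi_i\quad(1\le i\le k),\qquad x_j=\xi_0\quad(j>2k).$$
The objective to be minimized is $f(\xi)=\xi_0-\sum_{i=1}^k2^{-i}\xi_i$.

Define $T_0(r)=r$ and $T_i=\min\{T_{i-1},2^{1-i}-T_{i-1}\}$, and let $F(r)=f(T_0(r),\dots,T_k(r))$. The identity
$$T_{i-1}(2^{1-i}-T_{i-1})=T_i(2^{-i}-T_i)+2^{-i}T_i$$
telescopes to $F(r)=r^2+T_k(\gamma-T_k)$. Hence $r^2\le F(r)\le r^2+\gamma^2/4$ on $[0,1]$.

Suppose $x_1,\dots,x_{2k}\ge0$, and put $\delta_i=\min\{x_{2i-1},x_{2i}\}$. Induction gives $|T_i(\xi_0)-\xi_i-\delta_i|\le\sum_{l<i}\delta_l$, and therefore
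$$f(\xi)-F(\xi_0)\ge\gamma\sum_i\delta_i\ge\gamma\,|\xi_k-T_k(\xi_0)|. \tag{7.2}$$
So $F(r)$ is the minimum of $f$ under these constraints and $\xi_0=r$. It follows that $F$ is convex, that $F(r)\to\infty$ as $r\to\infty$, and that the program has bounded level sets. Its dual is thus strictly feasible, and the primal clearly is too. Lemma 1 provides a starting point with $x^0s^0=w$.

Take a point of $R_K$, with parameter $\xi$, and let $S=\sum_{j>2k}s_j$. As a function of $\xi'$, the difference $\langle s,x(\xi')\rangle-f(\xi')$ is constant. Comparing $\xi'=\xi$ with $\xi'=(T_0(r),\dots,T_k(r))$ and using (7.1), we find
$$f(\xi)-S\xi_0\le F(r)-Sr+\gamma^2/6\qquad\text{for all }r .$$
We combine this with (7.2) for three choices of $r$.

- The choice $r=\xi_0$ gives $|\xi_k-T_k(\xi_0)|\le\gamma/6$.
- If $\xi_0\le0.45$, the choice $r=1.2\,\xi_0$ gives $S\xi_0\le2.2\,\xi_0^2+3\gamma^2<0.45$.
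- If $\xi_0\ge0.4$, the choice $r=0.8\,\xi_0$ and the convexity of $F$ give $S\xi_0\ge5\big(F(0.4)-F(0.32)-\gamma^2/6\big)>1/4$.

Now $S\xi_0=\sum_{j>2k}x_js_j$. On an admissible curve this sum exceeds $0.49$ at the start and is at most $1/4$ at the end. So $\xi_0$ sweeps the interval $[0.4,0.45]$, which contains at least $2^k/20-1$ multiples of $\gamma$. At these multiples $T_k$ alternates between $0$ and $\gamma$. Hence $\xi_k$ crosses $[\gamma/6,5\gamma/6]$ at least $2^k/20-2$ times, and a segment cannot carry it through $\gamma/2$ in two of these crossings. This gives:

**Theorem 4** *For every $w>0$ and $K\ge1$ there are a linear program and a starting point, satisfying Assumption A with $x^0s^0=w$, for which every $K$-admissible polygon has at least $(\Lambda/\sqrt K)^{1/3}/40-2$ segments.*

Theorems 3 and 4 turn Tseng's sufficient condition for polynomial behavior into a necessary and sufficient one. Fix $K\ge2$ and a family of vectors $w$. Then the gap can always be halved inside $R_K$ with a number of straight steps polynomial in $m$ and $\log\nu$ if and only if $\Lambda(w)$ is so bounded. Equivalently, once the $O(\log(m+\log\nu))$ smallest products are discarded, the rest must lie within a polynomial factor of one another. The criterion is the same for linear programs as for all problems under Assumption A.

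Two questions remain open. The factor $\log\Lambda$ in (1.1) arises for weights that grow like $4^j$ over a long range, and we do not know whether $N_2(w)=\Theta(\lambda)$ for these. We also do not know the exact counterpart of $\Lambda$ when $Q$ is symmetric or zero.
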